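\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{Remark}{\bf Remark}
\newenvironment{pf}{\par{\bf Proof:}}{\hfill $\blacksquare$\par}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Optimally combined incentive in the prisoner's dilemma: a short proof by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An institution can drive a population toward cooperation by rewarding cooperators and fining defectors at the same time. Wang, Cao, and Chen studied this task for the prisoner's dilemma with cooperation cost $c$, using the replicator equation on complete graphs and its weak-selection pair approximation on regular networks. For a quadratic implementation cost, a fixed rewarding preference, a free terminal time, and a target strictly between a positive initial cooperation level and full cooperation, they found from the Hamilton-Jacobi-Bellman equation that the optimal incentive is the constant $2c$. In this work we prove their theorem, for both network structures at once, by integrating the identity $u^2=4c(u-c)+(u-2c)^2$. The proof uses no result of optimal control theory, and it gives global optimality and uniqueness among all integrable protocols. A second completion of the square yields their classification of the cheapest rewarding preference without auxiliary lemmas, and corrects a misprint in the preprint's explicit formula for this preference.
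\end{abstract}

\begin{IEEEkeywords}
Evolutionary game theory, cooperative behavior, combined incentive, optimal control, completing the square.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ooperation} benefits a group but is costly to the agent who provides it. In the prisoner's dilemma, defectors therefore take over a well-mixed population that evolves by the replicator equation~\cite{HS}. An institution can reverse this outcome through reward and punishment. Because both consume resources, one would like to know the cheapest way of reaching a prescribed level of cooperation.

Several works have addressed this question. For example, Chen \emph{et al.} showed the advantage of rewarding first and punishing later~\cite{Chen2015}. Wang \emph{et al.} took the cumulative cost as the objective of a control problem, and derived protocols of pure reward and pure punishment in well-mixed~\cite{Wang2019} and structured~\cite{Wang2023} populations. Subsequently, Wang, Cao, and Chen~\cite{WCC} let the two incentives act simultaneously. Their main result, Theorems~1 and~2 of~\cite{WCC}, states that the optimal incentive is twice the cost of cooperation, and gives the resulting trajectory and cumulative cost. Their Theorems~3--5 then determine the best division between reward and punishment. More recently, Wang \emph{et al.} included errors in the observation of payoffs~\cite{Wang2026}, and Aurachman and Punzo considered general prisoner's dilemma payoffs and multilayer networks~\cite{AP}.

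The protocols in~\cite{Wang2019,Wang2023,WCC,Wang2026,AP} are all obtained from the Hamilton-Jacobi-Bellman (HJB) equation. In~\cite{WCC}, one introduces the unknown optimal cost function, treats it as differentiable, and minimizes a Hamiltonian. One then solves a quadratic equation for the derivative of that function, discards one root, and substitutes the other to find the protocol. Its cost is computed in a further step. It is natural to ask whether a constant protocol can be shown to be optimal by comparing it directly with its competitors.

In this paper, we make this comparison by completing a square in the cost. The device is classical. Freidlin and Wentzell use it to compute the quasipotential of a gradient system~\cite[Ch.~4, Sec.~3]{FW}, and splitting a running cost into a total derivative and a nonnegative term is the idea behind verification theorems in control~\cite[Ch.~IV]{FR}. The optimal protocol, its cost, and the classification of preferences are due to~\cite{WCC}. What we contribute is the following.
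\begin{itemize}
\item We prove Theorems~1 and~2 of~\cite{WCC} together, from one algebraic identity and the fundamental theorem of calculus. The same formula gives the optimal protocol, its uniqueness, and its cost.
\item We obtain Theorems~3--5 of~\cite{WCC} from the position of the vertex of one parabola. The six supporting lemmas used there become consequences, and a misprinted formula for the vertex is corrected.
\end{itemize}
Section~II recalls the model, and Section~III proves the main theorem. Section~IV compares the rewarding preferences, Section~V gives numerical examples, and Section~VI closes with a discussion.

\section{Problem formulation}
\subsection{Prisoner's dilemma game with the combined incentive}
We work with the model of~\cite{WCC}. Each of $n\geq2$ agents either cooperates ($C$), paying $c$ so that its opponent receives $b$ with $0<c<b$, or defects ($D$). In every interaction, an institution pays $pu$ to a cooperator and takes $(1-p)u$ from a defector. Here $u$ is the incentive level and $p\in[0,1]$ is the rewarding preference. The payoffs are thus
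\begin{equation}
\bordermatrix{ &C&D\cr C&b-c+pu&-c+pu\cr D&b-(1-p)u&-(1-p)u},
\end{equation}
so that $C$ earns $u-c$ more than $D$ against either opponent.

\subsection{Evolutionary dynamics of cooperation}
Let $v=I$ refer to complete graphs, and let $v=S$ refer to regular networks of degree $k>2$ with selection strength $\omega>0$. The proportion $x$ of cooperators obeys
\begin{equation}\label{dyn}
\dot x=\kappa_v\,x(1-x)(u-c),
\end{equation}
where
\[
\kappa_I=1,\qquad \kappa_S=\frac{\omega k(k-2)}{2(k-1)}.
\]
For $v=I$ this is the replicator equation. For $v=S$ it is the weak-selection pair approximation of pairwise-comparison updating~\cite{ON,WCC}. As in~\cite{WCC}, the theorems below concern the control problem for equation~\eqref{dyn}.

For $x(0)=x_0\in(0,1)$ and an integrable function $u(t)$, separation of variables gives the unique absolutely continuous solution
\begin{equation}\label{sol}
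x(t)=\Big[1+\frac{1-x_0}{x_0}\,
e^{-\kappa_v\int_0^t(u(s)-c)\,\dd s}\Big]^{-1}.
\end{equation}
In particular, $x(t)$ stays in $(0,1)$.

\subsection{Optimal control problem}
Put $N_I=n(n-1)$, $N_S=nk$, and
\[
w_p(x)=px+(1-p)(1-x).
\]
Note that $w_p>0$ on $(0,1)$ for every $p\in[0,1]$. The institution hands out incentives at the rate $N_vw_p(x)u$, and its problem is
\begin{equation}\label{ocp}
\begin{aligned}
\min\quad&J_v=\frac{N_v^2}{2}\int_0^{t_f}w_p(x)^2u^2\,\dd t\\
\text{s.t.}\quad&\eqref{dyn},\quad x(0)=x_0,\quad x(t_f)=1-\delta.
\end{aligned}
\end{equation}
For $v=I$ and $v=S$, these are problems (10) and (11) of~\cite{WCC}, whose assumptions we keep.

\begin{assumption}\label{a1}
The parameters $n,k,\omega,b,c$, and $p$ are constant in time.
\end{assumption}
\begin{assumption}\label{a2}
Any terminal time $t_f\in(0,\infty)$ may be chosen.
\end{assumption}
\begin{assumption}\label{a3}
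The end states satisfy $0<x_0<1-\delta<1$.
\end{assumption}

We call an integrable function $u:[0,t_f]\to\mathbb R$ an \emph{admissible protocol} if its trajectory satisfies $x(t_f)=1-\delta$. Its cost may be infinite. We impose no bound or sign condition on $u$, so the trajectory may move backward or overshoot the target.

\section{Optimally combined incentive protocol}
In this section, we solve problem~\eqref{ocp}. To state the answer, let
\[
L=1-x_0-\delta,\quad
A=\ln\frac{1-x_0}{\delta},\quad
B=\ln\frac{1-\delta}{x_0},
\]
which are the integrals of $1$, $1/(1-x)$, and $1/x$ over $[x_0,1-\delta]$. Let $\vartheta_v=2cN_v^2/\kappa_v$, that is,
\[
\vartheta_I=2n^2(n-1)^2c,\qquad
\vartheta_S=\frac{4n^2k(k-1)c}{\omega(k-2)},
\]
and set
\[
\alpha_v=\vartheta_v(A-L),\quad
\beta_v=\vartheta_vL,\quad
\gamma_v=\vartheta_v(B-L).
\]

\begin{theorem}\label{thm1}
Let $v\in\{I,S\}$ and $p\in[0,1]$. Under Assumptions~\ref{a1}--\ref{a3}, the protocol
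\begin{equation}
u^\ast=2c
\end{equation}
minimizes $J_v$ over all admissible protocols, and it is the only minimizer up to changes on a set of measure zero. Its trajectory and terminal time are
\begin{equation}\label{traj}
x(t)=\frac{1}{1+\frac{1-x_0}{x_0}e^{-\kappa_vct}},
\qquad t_f=\frac{A+B}{\kappa_vc},
\end{equation}
and the minimal cost is
\begin{equation}\label{cost}
\begin{aligned}
J_v^\ast(p)&=\alpha_vp^2+2\beta_vp(1-p)+\gamma_v(1-p)^2\\
&=\vartheta_v\big[p^2A+(1-p)^2B-(2p-1)^2L\big].
\end{aligned}
\end{equation}
\end{theorem}

\begin{pf}
For any admissible protocol, \eqref{dyn} gives, almost everywhere,
\[
u^2=4c(u-c)+(u-2c)^2=\frac{4c\,\dot x}{\kappa_vx(1-x)}+(u-2c)^2.
\]
Multiplying by $N_v^2w_p(x)^2/2$ and integrating, we get
\begin{equation}\label{key}
\begin{aligned}
J_v={}&\vartheta_v\int_{x_0}^{1-\delta}\frac{w_p(x)^2}{x(1-x)}\,\dd x\\
&+\frac{N_v^2}{2}\int_0^{t_f}w_p(x)^2(u-2c)^2\,\dd t.
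\end{aligned}
\end{equation}
Here we used $\int_0^{t_f}V'(x)\dot x\,\dd t=V(1-\delta)-V(x_0)$ for an antiderivative $V$ of $w_p(x)^2/[x(1-x)]$ on $(0,1)$. This holds whether or not $x(t)$ is monotone.

The first term of~\eqref{key} is the same for all admissible protocols. Since $w_p>0$, the second is nonnegative and vanishes exactly when $u=2c$ almost everywhere. By~\eqref{sol}, this protocol has the increasing trajectory in~\eqref{traj}, which equals $1-\delta$ at the stated time $t_f$. Hence it is admissible, it is the unique minimizer, and its cost is the first term of~\eqref{key}. Finally, integrating
\begin{equation}\label{expand}
\frac{w_p(x)^2}{x(1-x)}
=p^2\frac{x}{1-x}+2p(1-p)+(1-p)^2\frac{1-x}{x}
\end{equation}
term by term gives~\eqref{cost}, because $x/(1-x)$ and $(1-x)/x$ have integrals $A-L$ and $B-L$.
\end{pf}

The cases $v=I$ and $v=S$ give Theorems~1 and~2 of~\cite{WCC}, respectively. We add two remarks.

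\begin{Remark}
The value $2c$ has a direct meaning. For $u>c$, the cost per unit time is proportional to $u^2$ and the speed to $u-c$. The cost per unit of progress is thus proportional to $u^2/(u-c)$, which is smallest at $u=2c$. The state, the network, and the preference only affect the factor of proportionality. The protocol also remains optimal in any smaller class that contains it, such as the continuous protocols with $u>c$.
\end{Remark}

\begin{Remark}
Along the optimal trajectory, $\dd x=\kappa_vc\,x(1-x)\,\dd t$. Hence $\alpha_v$, $\beta_v$, and $\gamma_v$ equal $(N_vu^\ast)^2/2$ times the time integrals of $x^2$, $x(1-x)$, and $(1-x)^2$, which is how they are introduced in~\cite{WCC}. Pure reward costs $J_v^\ast(1)=\alpha_v$, and pure punishment costs $J_v^\ast(0)=\gamma_v$.
\end{Remark}

\section{Comparison among optimally combined incentives}
We next look for the preference $p\in[0,1]$ that makes $J_v^\ast(p)$ smallest. Since $w_p(x)=(2x-1)p+1-x$, the first term of~\eqref{key} shows that the coefficient of $p^2$ in $J_v^\ast(p)$ is
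\begin{equation}\label{pos}
\Delta_v=\alpha_v-2\beta_v+\gamma_v
=\vartheta_v\int_{x_0}^{1-\delta}\frac{(2x-1)^2}{x(1-x)}\,\dd x>0.
\end{equation}
We may therefore define
\begin{equation}\label{pstar}
p^\ast=\frac{\gamma_v-\beta_v}{\alpha_v-2\beta_v+\gamma_v}
=\frac{B-2L}{A+B-4L}.
\end{equation}

\begin{theorem}\label{thm2}
Let $v\in\{I,S\}$. Under Assumptions~\ref{a1}--\ref{a3}, the unique minimizer $\hat p$ of $J_v^\ast$ on $[0,1]$ is the point of $[0,1]$ nearest to $p^\ast$. More precisely:
\begin{enumerate}[(1)]
\item If $x_0=\delta$, then $J_v^\ast(0)=J_v^\ast(1)$ and $\hat p=p^\ast=1/2$.
\item If $x_0>\delta$, then $J_v^\ast(0)<J_v^\ast(1)$. Moreover, $\hat p=p^\ast\in(0,1/2)$ when $2L<B$, and $\hat p=0$ when $2L\geq B$.
\item If $x_0<\delta$, then $J_v^\ast(0)>J_v^\ast(1)$. Moreover, $\hat p=p^\ast\in(1/2,1)$ when $2L<A$, and $\hat p=1$ when $2L\geq A$.
\end{enumerate}
\end{theorem}

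\begin{pf}
Completing the square in~\eqref{cost} gives
\[
J_v^\ast(p)=\Delta_v(p-p^\ast)^2+\gamma_v-\Delta_v(p^\ast)^2,
\]
and the first assertion follows from~\eqref{pos}. Evaluating this formula and~\eqref{cost} at $p=1$ and $p=0$, we obtain
\[
\Delta_v(1-2p^\ast)=J_v^\ast(1)-J_v^\ast(0)
=\vartheta_v\ln\frac{x_0(1-x_0)}{\delta(1-\delta)}.
\]
This quantity has the sign of $x_0-\delta$, because $x_0(1-x_0)-\delta(1-\delta)=(x_0-\delta)L$ and $L>0$. The comparisons of $J_v^\ast(0)$ with $J_v^\ast(1)$ follow, and $p^\ast$ is equal to, below, or above $1/2$ in the three respective cases. Lastly, the denominators in~\eqref{pstar} are positive, so $p^\ast>0$ exactly when $2L<B$, and $p^\ast<1$ exactly when $2L<A$.
\end{pf}

The three cases give Theorems~3--5 of~\cite{WCC}. The comparisons of pure reward with pure punishment are Lemmas~3, 5, and~7 there, and go back to~\cite{Wang2023}. Lemmas~2, 4, and~6 there amount to $p^\ast>0$ for $x_0\leq\delta$ and $p^\ast<1$ for $x_0>\delta$. Both follow from the position of $p^\ast$ relative to $1/2$.

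\begin{Remark}
The arXiv version of~\cite{WCC} gives the first fraction in~\eqref{pstar} correctly. Its expanded form, in equation~(23) and Theorems~4 and~5 there, has the numerator $A-L$ in place of $B-2L$. This is a misprint: for $x_0=0.15$ and $\delta=0.1$ it gives about $1.49$, which lies outside $[0,1]$, whereas~\eqref{pstar} gives about $0.313$.
\end{Remark}

\section{Numerical results}
To illustrate Theorem~\ref{thm2}, Table~\ref{tab} evaluates~\eqref{cost} and~\eqref{pstar} at the five pairs $(x_0,\delta)$ used in~\cite[Fig.~2]{WCC}. Costs are measured in units of $\vartheta_v$, so the table applies to both network structures. A mixture of the two incentives is cheapest in the first, second, and fourth rows. In the other two rows the vertex $p^\ast$ lies outside $[0,1]$, and a pure incentive is cheapest.

\begin{table}[!t]
\caption{Optimal preferences and costs (rounded, in units of $\vartheta_v$)}
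\label{tab}
\centering
\begin{tabular}{cc|rc|ccc}
\hline
$x_0$&$\delta$&$p^\ast$&$\hat p$&$J_v^\ast(0)$&$J_v^\ast(1)$&$J_v^\ast(\hat p)$\\
\hline
0.10&0.10&0.500&0.500&1.397&1.397&1.099\\
0.15&0.10&0.313&0.313&1.042&1.390&0.950\\
0.30&0.10&$-0.157$&0&0.499&1.346&0.499\\
0.10&0.15&0.687&0.687&1.390&1.042&0.950\\
0.10&0.30&1.157&1&1.346&0.499&0.499\\
\hline
\end{tabular}
\end{table}

\section{Discussion and conclusion}
We have shown that the cost of every admissible protocol in~\eqref{ocp} is a fixed amount plus a weighted squared deviation from $2c$. This proves the main theorem of~\cite{WCC}, and the integral form of the fixed amount settles the choice of the rewarding preference.

The two approaches are related as follows. The function $\vartheta_v[V(1-\delta)-V(x)]$ from our proof has the derivative that~\cite{WCC} selects from the HJB equation. Here it is read off from the dynamics, so there is no Hamiltonian to minimize, no root to select, and no regularity of an unknown function to assume. A solution of the HJB equation must in general be followed by a verification that no other protocol does better. Identity~\eqref{key} performs that verification and finds the protocol in the same step.

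The argument relies on a scalar state, dynamics affine in $u$, a quadratic cost, and a free terminal time. It does not rely on $c$ being constant. Suppose that $\dot x=g(x)[u-c(x)]$ and $J=\frac12\int_0^{t_f}m(x)u^2\,\dd t$, where $g$, $c$, and $m$ are positive and continuously differentiable on $(0,1)$. For every trajectory in $(0,1)$ from $x_0$ to $1-\delta>x_0$, the same square gives
\[
J=\int_{x_0}^{1-\delta}\frac{2m(x)c(x)}{g(x)}\,\dd x
+\frac12\int_0^{t_f}m(x)[u-2c(x)]^2\,\dd t.
\]
The feedback $u=2c(x)$ reaches the target in finite time, since its speed $g(x)c(x)$ has a positive minimum on $[x_0,1-\delta]$. It is therefore optimal among these trajectories. This explains the factor of two in the scalar feedback laws of~\cite[Theorem~1]{Wang2026} and~\cite[Theorem~1]{AP}.

\end{document}
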